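# A Short Proof of the Second Order Sufficient Conditions for Control Problems with Continuous and Bang-Bang Control Components

Claude

*Autonomous unpublished manuscript*

**Abstract** Osmolovskii and Maurer stated a second order sufficient condition for a strict bounded-strong minimum in control problems on a fixed time interval. The reference control has a continuous unconstrained component and a bang-bang component with finitely many switchings, which enters linearly and ranges over a compact convex polyhedron. We give a short, self-contained proof, allowing endpoint equalities and inequalities, non-unique or abnormal multipliers, and unessential state variables. Under the strict minimum principle and the strict Legendre conditions, it suffices that each nonzero critical direction make the quadratic form positive for some multiplier. We also prove directly their Riccati test for problems with fixed initial state and no endpoint inequalities.

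## 1 Introduction

A second order sufficient condition derives local optimality from the positivity of a quadratic form. This is delicate when the reference control has jumps. A competing control may switch arbitrarily often and make large excursions on small sets, while the form contains only one variable for each switching time.

For pure bang-bang controls, such conditions are due to Milyutin, Osmolovskii [7] and Agrachev, Stefani, Zezza [2]. Osmolovskii and Maurer [12, Theorem 1] stated the condition for controls with an additional continuous component; see also their monograph [13]. The proof is omitted in [12], and the route indicated there rests on the general theory of broken extremals. That theory is developed in Osmolovskii [8] and, for mixed constraints, in [9], each of which exceeds a hundred pages. Shorter treatments of bounded-strong minima, with forms that have no switching terms, are given in Bonnans, Osmolovskii [4], Osmolovskii [10] and Bonnans, Dupuis, Pfeiffer [3]. Recently, Agrachev and Motta [1] treated normal piecewise regular extremals with fixed endpoints and smooth data by a field of extremals.

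Our aim is to prove the theorem of [12] directly, using only Taylor's formula, Gronwall's inequality, the Arzelà–Ascoli theorem and weak compactness in $L^2$. The proof needs no auxiliary problem, error bound for the critical cone, theory of Legendre forms, or field of extremals.

The general scheme is the indirect method of Hestenes [6]: normalize a sequence of competitors and pass to a weak limit. Christof and Wachsmuth [5] use this scheme for bang-bang problems, with measures as limits. The separation of small, switching and large control variations, and the description of a switching shift as a difference of two measures, go back to [7, 8]. A related decomposition is used in [3, 4]. The simplification here comes from combining these ideas with three devices:

- Each competing control is written as a convex combination of vertices, so only finitely many values of the linear control have to be examined.
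- Competitors are measured by the integral of the excess of the Hamiltonian, and the neighborhoods that define the separation shrink slowly along the sequence. One first order formula then gives all the required expansions in the control.
- Near a switching time, the excess is bounded below by a comparison in the time variable alone. This removes all mixed terms between the two controls.

In Sect. 2, we state the problem and make explicit three conventions on the polyhedron and the unessential variables. Sect. 3 contains the main result, Theorem 1, and Sect. 4 its proof. In Sect. 5, we prove the Riccati test [12, Theorem 2]. The examples in Sect. 6 show that Theorem 1 fails if any of the three conventions is dropped.

## 2 Control Problem and Minimum Principle

### 2.1 Statement of the Problem

On a fixed interval $\Delta=[t_0,t_f]$, consider the problem

$$\text{Minimize } J(p),\qquad p=(x(t_0),x(t_f)), \tag{1}$$

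$$\dot x=f(t,x,u,v),\qquad u\in U,\qquad (t,x,v)\in\mathcal Q, \tag{2}$$

$$F(p)\le 0,\qquad K(p)=0,\qquad p\in\mathcal P, \tag{3}$$

where

$$f(t,x,u,v)=a(t,x,v)+B(t,x,v)u. \tag{4}$$

The sets $\mathcal P,\mathcal Q$ are open, $J,F,K$ are $C^2$ on $\mathcal P$, and $a,B$ are $C^2$ on $\mathcal Q$. The convex polyhedron $U$ is compact, and $V$ denotes its vertex set. We write $w=(u,v)$. A process is *admissible* if $x$ is absolutely continuous, $w$ is measurable and bounded, and (2), (3) hold. Controls that agree almost everywhere are identified.

Fix an admissible process $\Pi=(x,u,v)$ with $u$ piecewise constant, $v$ continuous and $(t,x(t),v(t))\in\mathcal Q$ on $\Delta$. Let $\theta=\{t_1<\dots<t_s\}\subset(t_0,t_f)$ be the set of jump points of $u$. The one-sided limits of a function $g$ at $t_k$ are denoted by $g^{k\pm}$, and $[g]^k=g^{k+}-g^{k-}$.

### 2.2 Multipliers and the Excess Function

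For $\lambda=(\alpha_0,\alpha,\beta,\psi(\cdot))$, put $H=\psi f$ and $l=\alpha_0J+\alpha F+\beta K$. The argument $\psi(t)$ of $H$ is suppressed. For a function $g(t,x,u,v)$, we abbreviate

$$g(t;u',v')=g(t,x(t),u',v'),\qquad g(t)=g(t;u(t),v(t)).$$

The set $M_0$ consists of all $\lambda$ with continuous, piecewise $C^1$ function $\psi$ such that

$$\alpha_0\ge0,\quad \alpha\ge0,\quad \alpha F(p)=0,\quad \alpha_0+\sum\alpha_i+\sum|\beta_j|=1, \tag{5}$$

$$\dot\psi=-H_x(t),\qquad \psi(t_0)=-l_{x_0}(p),\qquad \psi(t_f)=l_{x_f}(p), \tag{6}$$

$$E(t;u',v'):=H(t;u',v')-H(t)\ge0 \tag{7}$$

for $t\notin\theta$, $u'\in U$ and $(t,x(t),v')\in\mathcal Q$. We call $E$ the *excess*.

Letting $t\to t_k\pm0$ in (7), we see that both one-sided limits of $H(t)$ equal the minimum of $H(t_k;\cdot,\cdot)$. Hence $H(t)$ and $E$ are continuous, and (7) holds for all $t\in\Delta$. Define

$$D^k(H)=-\frac{d}{dt}\Big(H(t;u^{k+},v(t_k))-H(t;u^{k-},v(t_k))\Big)\Big|_{t=t_k}. \tag{8}$$

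The derivative exists. Indeed, the function in parentheses is $\psi(t)B(t,x(t),v(t_k))[u]^k$, and its one-sided derivatives differ by $[\dot\psi]^k[\dot x]^k+[H_x]^k[\dot x]^k=0$.

### 2.3 Unessential Variables and Bounded-strong Minimum

Split the state as $x=(\underline x,x^\circ)$, where the group $x^\circ$ of *unessential* components may be empty. We require two properties of this group:

- The function $f$, including its domain $\mathcal Q$, is independent of $x^\circ$.
- The functions $J,F,K$ are affine in the vector $(x^\circ(t_0),x^\circ(t_f))$, with coefficients that may depend on the endpoints of $\underline x$.

**Definition 1.** The process $\Pi$ is a *strict bounded-strong minimum* if for every compact $\mathcal C\subset\mathcal Q$ there is $\varepsilon>0$ such that $J(\tilde p)>J(p)$ for all admissible $\tilde\Pi\ne\Pi$ with

$$|\tilde x(t_0)-x(t_0)|<\varepsilon,\qquad \max_\Delta|\underline{\tilde x}-\underline x|<\varepsilon,\qquad (t,\tilde x(t),\tilde v(t))\in\mathcal C\ \text{ a.e.}$$

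## 3 Second Order Sufficient Conditions

### 3.1 Critical Cone and Quadratic Form

Consider triples $\bar z=(\xi,\bar x,\bar v)$ with $\xi\in\mathbb R^s$, $\bar v\in L^2$, and $\bar x$ of class $W^{1,2}$ on each interval of $\Delta\setminus\theta$. Put $\bar p=(\bar x(t_0),\bar x(t_f))$ and $\bar x^k_{av}=\frac12(\bar x^{k-}+\bar x^{k+})$. The *critical cone* $\mathcal K$ is given by

$$J'(p)\bar p\le0,\qquad F_i'(p)\bar p\le0\ \text{ if }F_i(p)=0,\qquad K'(p)\bar p=0, \tag{9}$$

$$\dot{\bar x}=f_x(t)\bar x+f_v(t)\bar v,\qquad [\bar x]^k=[\dot x]^k\xi_k,\quad k=1,\dots,s. \tag{10}$$

We write the quadratic form as $\Omega=\Omega_1+\Omega_2$, where

$$\Omega_1(\lambda,\bar z)=\sum_kD^k(H)\xi_k^2+\int_\Delta\langle H_{vv}(t)\bar v,\bar v\rangle\,dt, \tag{11}$$

$$\Omega_2(\lambda,\bar z)=\langle l_{pp}(p)\bar p,\bar p\rangle-2\sum_k[\dot\psi]^k\bar x^k_{av}\xi_k+\int_\Delta\big(\langle H_{xx}(t)\bar x,\bar x\rangle+2\langle H_{xv}(t)\bar v,\bar x\rangle\big)dt. \tag{12}$$

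The factor 2 before the sum in (12) agrees with formula (49) of [12]. It is missing from formula (39) there.

### 3.2 The Main Theorem

**Definition 2.** Let $\Lambda$ be the set of all $\lambda\in M_0$ with the following properties:

- (a) For every $t\in\Delta$, equality holds in (7) only if $v'=v(t)$ and $u'$ lies in the segment $[u(t-0),u(t+0)]$. For $t\notin\theta$, this segment is the point $u(t)$.
- (b) The matrices $H_{vv}(t)$, $t\notin\theta$, and $H_{vv}^{k\pm}$ are positive definite, and $D^k(H)>0$ for all $k$.

This is the set $\operatorname{Leg}_+(M_0^+)$ of [12]. The definition printed there exempts only the two ends of the segment from strict inequality. Since $H$ is affine in $u$, the whole segment must be exempted, which only weakens the hypothesis.

If $\Lambda\neq\emptyset$, then for $t\notin\theta$ the value $u(t)$ is the unique minimizer of an affine function on $U$. It is therefore a vertex.

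**Theorem 1.** *In the setting of Sect. 2, suppose that $\Lambda\ne\emptyset$ and that for every nonzero $\bar z\in\mathcal K$ there is $\lambda\in\Lambda$ with $\Omega(\lambda,\bar z)>0$. Then $\Pi$ is a strict bounded-strong minimum.*

**Remark.** Condition $\mathcal B$ of [12] asks for a nonempty compact set $M\subset\Lambda$ and a number $C>0$ such that

$$\max_{\lambda\in M}\Omega(\lambda,\bar z)\ge C\bar\gamma(\bar z)\ \text{ on }\mathcal K,\qquad \bar\gamma(\bar z)=|\xi|^2+|\bar x(t_0)|^2+\|\bar v\|_2^2. \tag{13}$$

By (10), $\bar\gamma(\bar z)>0$ for nonzero $\bar z\in\mathcal K$. Thus Theorem 1 contains [12, Theorem 1].

## 4 Proof of the Main Theorem

### 4.1 Two Estimates for the Excess

For $t\ne t_k$ close to $t_k$, let $u^*(t)$ be the *opposite vertex*, namely $u^{k+}$ if $t<t_k$ and $u^{k-}$ if $t>t_k$.

**Lemma 1.** *Let $\lambda\in\Lambda$. As $\eta\to0$, uniformly for $t\notin\theta$ and $|v'-v(t)|<\eta$,*

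$$E(t;u(t),v')\ge\tfrac12(1-o(1))\,\langle H_{vv}(t)(v'-v(t)),v'-v(t)\rangle, \tag{14}$$

$$E(t;u^*(t),v')\ge(1-o(1))\,D^k(H)\,|t-t_k|\qquad\text{if }|t-t_k|<\eta. \tag{15}$$

*Proof.* By (7), $H_v(t)=0$. Since $H_{vv}(t)$ is uniformly positive definite, (14) follows from Taylor's formula.

To prove (15) for $t<t_k$, put

$$G(\tau,v')=H(\tau;u^{k+},v')-H(\tau;u^{k-},v(t_k)).$$

Condition (7) at time $t$ gives $E(t;u^{k+},v')\ge G(t,v')$. At time $t_k$ it gives $G(t_k,v')\ge0$. By (8), $G_\tau(\tau,v')\to-D^k(H)$ as $(\tau,v')\to(t_k-0,v(t_k))$. Therefore

$$E(t;u^{k+},v')\ge G(t,v')-G(t_k,v')=(D^k(H)+o(1))(t_k-t).$$

For $t>t_k$, exchange $u^{k+}$ and $u^{k-}$. ∎

### 4.2 A Sequence of Competitors

Suppose that the conclusion of Theorem 1 fails. Then there are a compact set $\mathcal C\subset\mathcal Q$ and admissible processes $\Pi_n=(x_n,u_n,v_n)\ne\Pi$ with $J(p_n)\le J(p)$ and $(t,x_n,v_n)\in\mathcal C$ a.e., such that $\delta x=x_n-x$ satisfies

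$$\delta x(t_0)\to0,\qquad \|\delta\underline x\|_\infty\to0.$$

We put $\delta p=p_n-p$ and $\delta v=v_n-v$, and often omit the index $n$.

The functions $\delta x$ are uniformly bounded, and $\mathcal Q$ is open and independent of $x^\circ$. After enlarging $\mathcal C$ and discarding finitely many terms, we may therefore assume that $\mathcal C$ contains the points $(t,x(t),v(t))$ and, for almost all $t$, the points $(t,x(t)+\tau\delta x(t),v_n(t))$, $0\le\tau\le1$. All Taylor remainders below are then uniform in $t$.

Let $\lambda\in\Lambda$. By (5), $l(p_n)\le l(p)$. By (6),

$$l_p(p)\delta p=\int_\Delta\frac d{dt}(\psi\,\delta x)\,dt=\int_\Delta\big(H(t,x_n,w_n)-H(t)-H_x(t)\delta x\big)dt.$$

Together these give the basic inequality

$$\int_\Delta E(t;w_n)\,dt\le-R_n, \tag{16}$$

where

$$R_n=l(p_n)-l(p)-l_p(p)\delta p+\int_\Delta\big(H(t,x_n,w_n)-H(t;w_n)-H_x(t)\delta x\big)dt. \tag{17}$$

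We have $R_n\to0$. Indeed, the integrand in (17) is $O(|\delta\underline x|)$. The endpoint term tends to zero because $l$ is affine in the unessential endpoint values, which are bounded, while the essential ones converge.

Fix $\lambda^0\in\Lambda$, denote its excess by $E^0$, and define $\varepsilon=\varepsilon_n\ge0$ by

$$\varepsilon^2=|\delta x(t_0)|^2+\int_\Delta E^0(t;w_n)\,dt. \tag{18}$$

By (16), $\varepsilon\to0$. Also $\varepsilon>0$, since otherwise Definition 2(a) would give $w_n=w$ a.e., and then $x_n=x$ by uniqueness for (2).

### 4.3 Splitting of the Control Variation

For small $\eta>0$, classify the triples $(t,e,v')$ with $t\notin\theta$, $e\in V$ and $(t,x(t),v')\in\mathcal C$. A triple is

- of *type $0$* if $|v'-v(t)|<\eta$ and $e=u(t)$;
- of *type $k$*, $1\le k\le s$, if $|v'-v(t)|<\eta$, $|t-t_k|<\eta$ and $e=u^*(t)$;
- *remote* otherwise.

By Definition 2(a), the only zeros of $E^0$ with $e\in V$ are the points $(t,u(t\pm0),v(t))$. Since $V$ is finite, no triple sufficiently close to such a zero is remote. By compactness, $E^0\ge c(\eta)>0$ on the remote triples. From now on take $\eta=\eta_n$, where $\eta_n\to0$ so slowly that $\varepsilon_n/c(\eta_n)\to0$.

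Write $u_n(t)=\sum_{e\in V}\mu_e(t)e$ with measurable weights $\mu_e\ge0$ of sum one. For example, take barycentric coordinates in a triangulation of $U$ with vertex set $V$. For every function $g$ affine in $u$, we have

$$g(t;w_n)-g(t)=\sum_{e\in V}\mu_e(t)\big(g(t;e,v_n(t))-g(t)\big). \tag{19}$$

Let $m_0(t)$, $m_k(t)$ and $m_*(t)$ be the total weights of the vertices $e$ for which $(t,e,v_n(t))$ is of type $0$, of type $k$, and remote, respectively. Define

$$\hat v_n=\frac{m_0\,\delta v}{\varepsilon},\qquad \nu_k=\frac{m_k\operatorname{sign}(t_k-t)}{\varepsilon},\qquad A_k^\pm=\frac1\varepsilon\int_{\pm(t-t_k)>0}m_k\,dt.$$

Thus $\|\nu_k\|_1=A_k^-+A_k^+$ and $\int_\Delta\nu_k\,dt=A_k^--A_k^+$.

For an integrable function $m:[0,\infty)\to[0,1]$,

$$\frac12\Big(\int_0^\infty m\Big)^2=\int_0^\infty m(\tau)\Big(\int_0^\tau m\Big)d\tau\le\int_0^\infty\tau\,m(\tau)\,d\tau. \tag{20}$$

Now apply (19) to $g=H$. Drop the remote terms, which are nonnegative, and estimate the others by Lemma 1. Using $m_0\ge m_0^2$, and (20) on each side of $t_k$, we obtain for every $\lambda\in\Lambda$

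$$\frac2{\varepsilon^2}\int_\Delta E(t;w_n)\,dt\ge(1-o(1))\Big(\int_\Delta\langle H_{vv}\hat v_n,\hat v_n\rangle dt+\sum_kD^k(H)\big((A_k^-)^2+(A_k^+)^2\big)\Big). \tag{21}$$

For $\lambda=\lambda^0$, the left side is at most 2 by (18). Moreover, $E^0(t;w_n)\ge c(\eta_n)m_*$. Hence

$$\|\hat v_n\|_2=O(1),\qquad\|\nu_k\|_1=O(1),\qquad \|m_*\|_1\le\varepsilon^2/c(\eta_n)=o(\varepsilon). \tag{22}$$

**Lemma 2.** *Let $g(t;u',v')$ be affine in $u'$, and let $g$ and $g_v$ be continuous. Then*

$$\frac{g(t;w_n)-g(t)}{\varepsilon}=g_v(t)\hat v_n+\sum_k[g]^k\nu_k+r_n,\qquad\|r_n\|_1\to0. \tag{23}$$

*Proof.* The difference in parentheses on the right of (19) equals $g_v(t)\delta v+o(1)|\delta v|$ for type $0$. It equals $\operatorname{sign}(t_k-t)[g]^k+o(1)$ for type $k$, and it is bounded for remote triples. These estimates are uniform because $\eta_n\to0$. Thus

$$|r_n|\le o(1)\Big(|\hat v_n|+\sum_k|\nu_k|\Big)+O(1)\,\frac{m_*}{\varepsilon},$$

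and (22) completes the proof. ∎

Taking $g=(u,v)$ gives $\|w_n-w\|_1=O(\varepsilon)$. By uniform continuity on $\mathcal C\times U$, it follows that

$$f_x(t;w_n)\to f_x(t),\qquad H_{xx}(t;w_n)\to H_{xx}(t)\qquad\text{in }L^1. \tag{24}$$

### 4.4 The Limit is a Critical Direction

Put $y_n=\delta x/\varepsilon$. In the equation

$$\delta\dot x=\big(f(t,x_n,w_n)-f(t;w_n)\big)+\big(f(t;w_n)-f(t)\big),$$

the first term is $O(|\delta x|)$. The second has $L^1$ norm $O(\varepsilon)$ by (22) and (23). Since $|y_n(t_0)|\le1$, Gronwall's inequality gives $\|y_n\|_\infty=O(1)$.

Expand the first term by Taylor's formula and (24), and the second by (23). After integration we get, uniformly in $t$,

$$\phi_n(t):=y_n(t)-\sum_k[\dot x]^k\zeta_k(t)=y_n(t_0)+\int_{t_0}^t(f_xy_n+f_v\hat v_n)\,d\tau+o(1), \tag{25}$$

where $\zeta_k(t)=\int_{t_0}^t\nu_k\,d\tau$.

The integrand in (25) is bounded in $L^2$, so the Arzelà–Ascoli theorem applies to the integrals. Along a subsequence,

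$$\phi_n\to\phi\ \text{ uniformly},\qquad\hat v_n\rightharpoonup\bar v\ \text{ in }L^2,\qquad\zeta_k(t_f)=A_k^--A_k^+\to\xi_k,$$

with $\phi$ continuous. The function $\zeta_k$ vanishes for $t\le t_k-\eta_n$ and is constant for $t\ge t_k+\eta_n$. Therefore

$$y_n(t)\to\bar x(t):=\phi(t)+\sum_{k:\,t_k<t}[\dot x]^k\xi_k\qquad\text{for all }t\in\Delta\setminus\theta.$$

By bounded convergence, $y_n\to\bar x$ also in $L^2$.

Passing to the limit in (25) shows that $\bar z=(\xi,\bar x,\bar v)$ satisfies (10). To obtain (9), divide the relations $J(p_n)-J(p)\le0$, $K(p_n)-K(p)=0$ and $F_i(p_n)-F_i(p)\le0$, for active $i$, by $\varepsilon$ and use $\delta p/\varepsilon\to\bar p$. Thus $\bar z\in\mathcal K$.

### 4.5 Passage to the Limit in the Basic Inequality

Let $\lambda\in\Lambda$ be arbitrary. Taylor's formula in (17), together with (24), gives

$$\frac{2R_n}{\varepsilon^2}=\langle l_{pp}\bar p,\bar p\rangle+\int_\Delta\langle H_{xx}\bar x,\bar x\rangle dt+2\int_\Delta\frac{H_x(t;w_n)-H_x(t)}{\varepsilon}\,y_n\,dt+o(1).$$

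By Lemma 2 with $g=H_x$, the last integral equals

$$\int_\Delta\langle H_{xv}\hat v_n,y_n\rangle dt-\sum_k[\dot\psi]^k\int_\Delta y_n\nu_k\,dt+o(1).$$

The first term tends to $\int_\Delta\langle H_{xv}\bar v,\bar x\rangle dt$, since $\hat v_n$ converges weakly and $y_n$ strongly in $L^2$.

On the support of $\nu_k$, the uniform convergence of $\phi_n$ gives $y_n=\bar x^{k-}+[\dot x]^k\zeta_k+o(1)$ uniformly. Since $\nu_k=\dot\zeta_k$ is bounded in $L^1$,

$$\int_\Delta y_n\nu_k\,dt=\bar x^{k-}\zeta_k(t_f)+\tfrac12[\dot x]^k\zeta_k(t_f)^2+o(1)\ \longrightarrow\ \bar x^k_{av}\xi_k.$$

This holds however often $u_n$ switches near $t_k$. We conclude that $2R_n/\varepsilon^2\to\Omega_2(\lambda,\bar z)$.

In (21), use $(A_k^-)^2+(A_k^+)^2\ge(A_k^--A_k^+)^2$ and the weak lower semicontinuity of the convex integral. Combining the result with (16), we obtain

$$\Omega_1(\lambda,\bar z)\le\limsup_{n\to\infty}\frac2{\varepsilon^2}\int_\Delta E(t;w_n)\,dt\le-\Omega_2(\lambda,\bar z). \tag{26}$$

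Hence $\Omega(\lambda,\bar z)\le0$ for every $\lambda\in\Lambda$, and the hypothesis forces $\bar z=0$.

But then $y_n(t_0)\to0$, and (26) with $\lambda=\lambda^0$ gives $\varepsilon^{-2}\int_\Delta E^0(t;w_n)\,dt\to0$. Dividing (18) by $\varepsilon^2$ and letting $n\to\infty$ yields $1=0$. This contradiction proves Theorem 1. ∎

## 5 The Riccati Test

Suppose now that $x(t_0)$ is fixed, that there are no endpoint inequalities, and that $J$ and the remaining constraint $K$ depend only on $x(t_f)$. On $\mathcal K$ we then have $\bar x(t_0)=0$ and $K_{x_f}\bar x_f=0$, where $\bar x_f=\bar x(t_f)$.

We follow the transformation to squares in [12], whose jump condition is due to Osmolovskii and Lempio [11]. We verify the jump identity directly, and obtain coercivity from Gronwall's inequality instead of the theory of Legendre forms.

Fix $\lambda\in\Lambda$. Let $Q(t)$ be a symmetric matrix function, piecewise continuous on $\Delta$ and $C^1$ on $\Delta\setminus\theta$. Put

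$$S=H_{vx}+f_v^TQ,\qquad q_k=([\dot x]^k)^TQ^{k-}-[\dot\psi]^k,\qquad b_k=D^k(H)-q_k[\dot x]^k,$$

and assume that

$$\dot Q+Qf_x+f_x^TQ+H_{xx}=S^TH_{vv}^{-1}S\quad\text{on }\Delta\setminus\theta, \tag{27}$$

$$b_k>0,\qquad[Q]^k=b_k^{-1}q_k^Tq_k,\qquad k=1,\dots,s, \tag{28}$$

$$\langle(l_{x_fx_f}-Q(t_f))\bar x_f,\bar x_f\rangle\ge0\quad\text{whenever }K_{x_f}\bar x_f=0. \tag{29}$$

For $\bar z\in\mathcal K$, set

$$h=H_{vv}\bar v+S\bar x,\qquad \rho_k=D^k(H)\xi_k+q_k\bar x^{k-}=b_k\xi_k+q_k\bar x^{k+}.$$

By (10) and (27), the integrand of $\Omega$ equals $\langle H_{vv}^{-1}h,h\rangle-\frac d{dt}\langle Q\bar x,\bar x\rangle$. After integration over the arcs, the terms belonging to $t_k$ are, by (10) and (28),

$$\begin{aligned}
D^k(H)\xi_k^2-2[\dot\psi]^k\bar x^k_{av}\xi_k+[\langle Q\bar x,\bar x\rangle]^k
&=D^k(H)\xi_k^2+2\xi_kq_k\bar x^k_{av}+\langle[Q]^k\bar x^{k+},\bar x^{k+}\rangle\\
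&=b_k\xi_k^2+2\xi_kq_k\bar x^{k+}+b_k^{-1}(q_k\bar x^{k+})^2\\
&=b_k^{-1}\rho_k^2.
\end{aligned}$$

The terminal term is nonnegative by (29), so

$$\Omega(\lambda,\bar z)\ge\sum_kb_k^{-1}\rho_k^2+\int_\Delta\langle H_{vv}^{-1}h,h\rangle dt\ge c\,(|\rho|^2+\|h\|_2^2) \tag{30}$$

with a constant $c>0$.

Conversely, we can express $\bar v$ and $\xi$ as

$$\bar v=H_{vv}^{-1}(h-S\bar x),\qquad\xi_k=(\rho_k-q_k\bar x^{k-})/D^k(H).$$

Substitution into (10) gives a linear system for $\bar x$ with zero initial value and inputs $h,\rho$. Gronwall's inequality on successive arcs bounds $\|\bar x\|_\infty^2$ by a constant multiple of $|\rho|^2+\|h\|_2^2$. The two formulas above then give the same kind of bound for $\bar\gamma(\bar z)$. Together with (30) and Theorem 1, this establishes the following result.

**Theorem 2.** *For the problem of this section, let $\lambda\in\Lambda$, and let a symmetric matrix function $Q$, piecewise continuous on $\Delta$ and $C^1$ on $\Delta\setminus\theta$, satisfy (27)–(29). Then $\Omega(\lambda,\bar z)\ge C\bar\gamma(\bar z)$ on $\mathcal K$ for some $C>0$, and $\Pi$ is a strict bounded-strong minimum.*

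## 6 Examples: The Role of the Conventions

In each example, $\Delta=[0,1]$, $x(0)=0$, and the reference process is identically zero. The multiplier with $\alpha_0>0$ satisfies Definition 2, and $\Omega=2\alpha_0\|\bar v\|_2^2$ on $\mathcal K$. Hence (13) holds, yet the process is not a bounded-strong minimum.

*The polyhedron must be bounded.* Minimize $x_2(1)$ subject to

$$\dot x_1=uv,\qquad\dot x_2=v^2+u(v-1)^2-x_1^2,\qquad u\ge0.$$

Take $(u,v)=(\tau^{-2},1)$ on $[0,\tau^3]$ and $(u,v)=(0,0)$ afterwards. The state tends to zero uniformly as $\tau\to0$, and the cost is at most $\tau^3-\tau^2(1-\tau^3)<0$. For an unbounded polyhedron, Theorem 1 does remain valid among competitors with $\tilde u$ in a fixed bounded set: it suffices to intersect $U$ with a large cube.

*The endpoint functions must be jointly affine in the unessential variables.* Minimize $x_1(1)(1-x_2(1))$ subject to $\dot x_1=\dot x_2=v^2$. The cost is affine in each component separately. If both components were counted as unessential, $v\equiv2$ would be a competitor for every $\varepsilon$ in Definition 1, and its cost is negative.

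*The domain of $f$ must be independent of the unessential variables.* Minimize $x_1(1)$ subject to

$$\dot x_1=v^2-v^4,\qquad\dot x_2=v,\qquad\mathcal Q=\{|v|<1\}\cup\{x_2>1/8\}.$$

If both components were counted as unessential, the control equal to $1/2$ on $[0,1/2]$ and to $2$ afterwards would be a competitor for every $\varepsilon$. Its cost is again negative.
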